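\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thr}{Theorem}[section]
\newtheorem{pr}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zb}{\bar{\mathbf{z}}}

\title{An Elementary Proof of the Optimality Conditions for Relaxed
Routing with Gas Fees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Escudero, Lara and Sama characterized by a Karush-Kuhn-Tucker system the
solutions of the relaxed routing problem across Constant Function Market
Makers with gas fees, for monotone differentiable data, a pseudoconcave
objective and quasilinear trade functions. Their proof verifies the
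Kurcyusz-Robinson-Zowe constraint qualification and applies two abstract
theorems on multipliers. We give a short proof that quotes no multiplier
rule, separation theorem or implicit function theorem. It uses the
intermediate value theorem, one infimum of real numbers per market, and one
algebraic identity. The printed statement needs several corrections, each of
which we justify by a counterexample. We prove the corrected characterization
in full, and without its two technical restrictions on the trade. The proof
also covers quasiconcave trade functions whose gradient after the trade is
nonzero, such as geometric means.
\end{abstract}

\section{Introduction}

A Constant Function Market Maker (CFMM) is a pool of tokens that accepts a
trade when a prescribed function of its reserves, the \emph{trade function},
keeps its value. A trader with access to several pools must decide how to
divide an order among them, and pays a fixed \emph{gas fee} for each pool
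used. This is a mixed-integer problem with one binary activation variable per
pool. Letting these variables range over $[0,1]$ gives the \emph{relaxed
routing problem}.

Both problems were formulated by Angeris, Chitra, Evans and Boyd
\cite{ACEB}. For concave data and no gas fees, they also obtained optimality
conditions that extend the single-pool ones of \cite{AAECB}. Fixed fees in
general convex network flows were studied by Diamandis and Angeris
\cite{DA}. Outside the concave setting, Escudero, Lara and Sama treated one
pool without gas fees in \cite{ELS24}, and the relaxed routing problem in
\cite{ELS}.

The main result of \cite{ELS} is its Theorem~3.3, which joins a necessary
condition (Theorem~3.1) and a sufficient one (Theorem~3.2) into an equivalence
between optimality and an explicit Karush-Kuhn-Tucker (KKT) system. Necessity
is proved there in three stages: a verification of the
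Kurcyusz-Robinson-Zowe constraint qualification, an application of the
abstract multiplier rule in \cite[Chapter~5]{Jahn}, and a case analysis that
determines the signs of the multipliers. Sufficiency is deduced from a theorem
of \cite{Jahn} on mappings that are quasiconvex with respect to a set. We know
of no other proof. The purpose of this paper is to replace all of these stages
by a direct argument.

\subsection*{Our contribution}

We assume throughout that reserves and tender bounds are positive, and that
the utility and trade functions are monotone and differentiable in the sense
of (A2) and (A3) below.

\begin{itemize}
\item We prove necessity one market at a time. The multiplier $\alpha$ of the
trade constraint is the least marginal cost of raising the trade function, so
it is nonnegative by construction. The other multipliers are given by a
formula in $\alpha$. No convexity is needed if the tender bounds are not
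reached and the price vectors after the trade are nonzero.

\item One identity yields all the lines of the KKT system at once. The same
identity gives sufficiency for a pseudoconcave objective and quasiconcave
trade functions.

\item For a pseudoconcave objective and quasilinear trade functions we obtain
the equivalence at every feasible point. The non-overlap and tender-size
hypotheses of \cite{ELS} are not used.
\end{itemize}

Our Theorems \ref{th:nec}--\ref{th:char} correspond to the theorems of
\cite{ELS} with the same numbers. Read literally, the latter are false; for
instance, one multiplier is printed with the wrong sign. What we prove are the
corrected statements. Remark~\ref{rem:corr} lists the corrections, and
Section~\ref{sec:ex} shows that each is needed.

Several ingredients are known. Replacing the trade equation by an inequality
through monotonicity is an idea from \cite[Section~1]{ACEB}, and the
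market-by-market reading of optimality appears in \cite[Section~2]{ACEB}. The
choice of $\alpha$ imitates the one-dimensional step in the proof of the
Hahn-Banach theorem, and the identity is an instance of complementary
slackness in linear programming. The sufficiency argument is the classical one
of Arrow and Enthoven \cite{AE} and Mangasarian \cite{Man}. We combine these
ideas, and prove everything that we use.

\section{Preliminaries}

Inequalities between vectors, strict or not, hold in every component, and
$a\gneq0$ means that $a\ge0$ and $a\ne0$. We write $a^+$ for the componentwise
positive part of $a$, and $\one=(1,\dots,1)$. At a boundary point of the
domain of a function, differentiability refers to increments that stay in the
domain.

A real function $\psi$ on a convex set $K$ is \emph{quasiconcave} if
$\psi\ge\min\{\psi(a),\psi(c)\}$ on every segment $[a,c]\subseteq K$. It is
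\emph{quasiconvex} if $-\psi$ is quasiconcave, and \emph{quasilinear} if it
has both properties. If $\psi$ is quasiconcave and differentiable at $a$, then
\begin{equation}\label{eq:qc}
\psi(c)\ge\psi(a)\ \Longrightarrow\ \ip{\nabla\psi(a)}{c-a}\ge0,
\end{equation}
because $\psi(a+t(c-a))\ge\psi(a)$ for $0\le t\le1$. A differentiable $\psi$
is \emph{pseudoconcave} if, for all $a,c\in K$,
\begin{equation}\label{eq:pc}
\ip{\nabla\psi(a)}{c-a}\le0\ \Longrightarrow\ \psi(c)\le\psi(a).
\end{equation}
Differentiable concave functions are pseudoconcave.

\section{Optimal Routing with Gas Fees}

There are $n$ tokens and $m$ markets. Market $i$ trades $n_i$ of the tokens,
which are identified by a matrix $A^i\in\{0,1\}^{n\times n_i}$. Its data are
the reserves $R^i\in\R^{n_i}$, a tender bound $b^i\in\R^{n_i}$, a discount
rate $0<\gamma_i<1$, a gas fee $q_i\ge0$ and a trade function
$\varphi_i:\R^{n_i}_+\to\R$. In this market the trader chooses a received
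basket $x^i$, a tendered basket $y^i$ and an activation level $\eta_i$. The
triple $z^i=(x^i,y^i,\eta_i)$ lies in the convex set
\[
C_i:=\{(x,y,\eta):\ 0\le x\le R^i,\ \ 0\le y\le\eta b^i,\ \ 0\le\eta\le1\}.
\]
Given a utility $u:\R^n\to\R$, the relaxed routing problem for
$\z=(z^1,\dots,z^m)$ is
\begin{equation}\label{P}\tag{$\mathcal P^r$}
\begin{aligned}
&\text{maximize}&&F(\z):=u\Big(\sum_{i=1}^mA^i(x^i-y^i)\Big)
 -\sum_{i=1}^mq_i\eta_i\\
&\text{subject to}&&z^i\in C_i,\quad
 \varphi_i(R^i+\gamma_iy^i-x^i)=\varphi_i(R^i),\quad i=1,\dots,m.
\end{aligned}
\end{equation}
The mixed-integer problem $(\mathcal P)$ also requires $\eta_i\in\{0,1\}$. We
regard $F$ as a function on $\prod_iC_i$. The following assumptions, all made
in \cite{ELS}, are in force in the rest of the paper.
\begin{itemize}
\item[(A1)] $R^i>0$ and $b^i>0$ for every $i$.
\item[(A2)] $u$ is differentiable and $\nabla u\ge0$.
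\item[(A3)] Each $\varphi_i$ is continuous on $\R^{n_i}_+$, and at every
$r>0$ it is differentiable with $\nabla\varphi_i(r)\gneq0$.
\end{itemize}
In particular $u$ is nondecreasing and, by continuity, $\varphi_i$ is
nondecreasing on all of $\R^{n_i}_+$.

By $\zb$ we always denote a feasible point of \eqref{P} such that each
$\varphi_i$ is differentiable at the new reserves
$\bar R^i:=R^i+\gamma_i\bar y^i-\bar x^i$. In \cite{ELS} the trade functions
are differentiable everywhere, so every feasible point qualifies. The net
trade, the marginal utilities and the updated prices are
\[
\bar\Psi:=\sum_{i=1}^mA^i(\bar x^i-\bar y^i),\qquad
g^i:=(A^i)^\top\nabla u(\bar\Psi),\qquad
\bar P^i:=\nabla\varphi_i(\bar R^i)\ge0.
\]
We say that $\zb$ \emph{satisfies the KKT system} if for every $i$ there are
$\alpha_i\ge0$ and $\mu^i\in\R^{n_i}_+$ such that, for all $j$,
\begin{subequations}\label{K}
\begin{align}
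&g^i_j\le\alpha_i\bar P^i_j\ \text{ if }\bar x^i_j<R^i_j,\qquad
 g^i_j\ge\alpha_i\bar P^i_j\ \text{ if }\bar x^i_j>0,\label{Ka}\\
&\ip{\mu^i}{b^i}\le q_i\ \text{ if }\bar\eta_i<1,\qquad
 \ip{\mu^i}{b^i}\ge q_i\ \text{ if }\bar\eta_i>0,\label{Kb}\\
&g^i_j\ge\gamma_i\alpha_i\bar P^i_j-\mu^i_j,\quad
 \text{with equality if }\bar y^i_j>0,\label{Kc}\\
&\ip{\mu^i}{\bar\eta_ib^i-\bar y^i}=0.\label{Kd}
\end{align}
\end{subequations}
Remark~\ref{rem:form} converts \eqref{K} into the list of cases given in
\cite{ELS}.

\subsection{Necessary Optimality Conditions}

With respect to $z^i$, the differentials at $\zb$ of the objective and of the
$i$-th trade constraint are the linear forms
\[
\ell_i(x,y,\eta):=\ip{g^i}{x-y}-q_i\eta,\qquad
h_i(x,y,\eta):=\ip{\bar P^i}{\gamma_iy-x}.
\]
We first express the KKT system in terms of them.

\begin{pr}\label{pr:lin}
Fix a market $i$ and $\alpha_i\ge0$. Then \eqref{K} holds in this market for
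some $\mu^i\ge0$ if and only if $\bar z^i$ maximizes $\ell_i+\alpha_ih_i$ on
$C_i$. In that case one can take $\mu^i=(\gamma_i\alpha_i\bar P^i-g^i)^+$.
\end{pr}

\begin{proof}
We drop the index $i$. For every $\mu$ and every $z=(x,y,\eta)$,
\begin{equation}\label{eq:id}
\begin{split}
(\ell+\alpha h)(z)={}&\ip{g-\alpha\bar P}{x}+(\ip{\mu}{b}-q)\,\eta\\
&-\ip{g-\gamma\alpha\bar P+\mu}{y}-\ip{\mu}{\eta b-y}.
\end{split}
\end{equation}
Suppose that $\mu\ge(\gamma\alpha\bar P-g)^+$, as $\mu\ge0$ and \eqref{Kc}
require. On $C$, the four terms on the right are then at most
\[
\ip{(g-\alpha\bar P)^+}{R},\qquad(\ip{\mu}{b}-q)^+,\qquad0,\qquad0,
\]
and \eqref{Ka}--\eqref{Kd} say precisely that $\bar z$ attains these four
bounds. Hence \eqref{K} makes $\bar z$ a maximizer.

Conversely, let $\mu=(\gamma\alpha\bar P-g)^+$. Put $x_j=R_j$ if
$g_j>\alpha\bar P_j$, put $\eta=1$ if $\ip{\mu}{b}>q$, put $y_j=\eta b_j$ if
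$\mu_j>0$, and let all other coordinates be zero. This point of $C$ attains
the four bounds, so every maximizer does.
\end{proof}

It remains to find one number $\alpha_i$ for each market.

\begin{thr}\label{th:nec}
Assume {\rm(A1)--(A3)} and let $\zb$ solve \eqref{P}. For each $i$, suppose
that $\bar P^i\ne0$, and that either $\bar y^i<b^i$ or $\varphi_i$ is
quasiconcave. Then $\zb$ satisfies the KKT system \eqref{K}.
\end{thr}

\begin{proof}
Fix a market, freeze the variables of the others, and drop the index. Thus $F$
becomes a function of $z=(x,y,\eta)\in C$. Let
$H(z):=\varphi(R+\gamma y-x)-\varphi(R)$.

Let $z\in C$ with $H(z)\ge0$. Along the segment from $z$ to $(R,0,0)\in C$,
the basket $x$ does not decrease while $y$ and $\eta$ do not increase, so $F$
does not decrease. Since $H(R,0,0)=\varphi(0)-\varphi(R)\le0$, the segment
contains a zero of $H$, which is a feasible point. Therefore
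$F(z)\le F(\bar z)$.

Consider the convex cone $D:=\{t(z-\bar z):t\ge0,\ z\in C\}$. If $d\in D$ and
$h(d)>0$, then for small $\varepsilon>0$ we have $\bar z+\varepsilon d\in C$
and $H(\bar z+\varepsilon d)>0$, hence
$F(\bar z+\varepsilon d)\le F(\bar z)$. This shows that
\begin{equation}\label{eq:key}
d\in D,\quad h(d)>0\ \Longrightarrow\ \ell(d)\le0.
\end{equation}
One such direction is $d=(0,b,1)-\bar z$. Indeed, $\bar P\gneq0$ and
\[
h(d)=\ip{\bar P}{\gamma(b-\bar y)+\bar x}
    =\gamma\ip{\bar P}{b}+\ip{\bar P}{R-\bar R}.
\]
The first expression is positive if $\bar y<b$, and the second is positive by
\eqref{eq:qc} if $\varphi$ is quasiconcave. So $V:=\{v\in D:h(v)=1\}$ is
nonempty, and by \eqref{eq:key}
\[
\alpha:=\inf_{v\in V}\,\big(-\ell(v)\big)
\]
is a nonnegative real number.

We claim that $\ell(d)+\alpha h(d)\le0$ for all $d\in D$. If $h(d)>0$, this
holds because $d/h(d)\in V$. If $h(d)\le0$, take $s>-h(d)$ and $v\in V$, and
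apply \eqref{eq:key} to $d+sv$ to get $\ell(d)\le-s\,\ell(v)$. The infimum
over $v$ gives $\ell(d)\le s\alpha$, and the claim follows as
$s\downarrow-h(d)$. Thus $\bar z$ maximizes $\ell+\alpha h$ on $C$, and
Proposition~\ref{pr:lin} applies.
\end{proof}

\subsection{Sufficient Optimality Conditions}

The converse uses the other implication of Proposition~\ref{pr:lin}.

\begin{thr}\label{th:suf}
Assume {\rm(A1)--(A3)}, that $F$ is pseudoconcave, and that every $\varphi_i$
is quasiconcave. If the feasible point $\zb$ satisfies the KKT system
\eqref{K}, then it solves \eqref{P}.
\end{thr}

\begin{proof}
Let $\z$ be feasible and $r^i:=R^i+\gamma_iy^i-x^i$. Since
$\varphi_i(r^i)=\varphi_i(\bar R^i)$, \eqref{eq:qc} gives
$h_i(z^i-\bar z^i)=\ip{\bar P^i}{r^i-\bar R^i}\ge0$. By
Proposition~\ref{pr:lin},
\[
\ip{\nabla F(\zb)}{\z-\zb}=\sum_{i=1}^m\ell_i(z^i-\bar z^i)
\le-\sum_{i=1}^m\alpha_ih_i(z^i-\bar z^i)\le0,
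\]
and $F(\z)\le F(\zb)$ by \eqref{eq:pc}.
\end{proof}

The two theorems combine into the characterization.

\begin{thr}\label{th:char}
Assume {\rm(A1)--(A3)} and that $F$ is pseudoconcave. Let $\zb$ be feasible.
For each $i$, suppose that $\varphi_i$ is quasilinear, or that $\varphi_i$ is
quasiconcave and $\bar P^i\ne0$. Then the following are equivalent:
\begin{itemize}
\item[$(a)$] $\zb$ is a solution of \eqref{P};
\item[$(b)$] $\zb$ satisfies the KKT system \eqref{K}.
\end{itemize}
\end{thr}

\begin{proof}
By Theorems \ref{th:nec} and \ref{th:suf}, we need only check that
$\bar P\ne0$ in a market with quasilinear $\varphi$. This is part of (A3) when
$\bar R>0$. The following argument also covers trades that exhaust a reserve.

Let $k:=\varphi(R)=\varphi(\bar R)$ and $P:=\nabla\varphi(R)\gneq0$. As
$R>0$, we can write $R=\theta\bar R+(1-\theta)S$ with $S>0$ and $0<\theta<1$.
By \eqref{eq:qc}, $\ip{P}{\bar R-R}\ge0$, so $\ip{P}{S-R}\le0$. For small
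$t>0$ we get $\ip{P}{S-t\one-R}<0$, and then $\varphi(S-t\one)<k$ by
\eqref{eq:qc}. Hence $\varphi(S)\le k$.

For small $t>0$ we also have $\varphi(R+\theta t\one)>k\ge\varphi(S)$. The
point $R+\theta t\one$ lies on the segment $[S,\bar R+t\one]$, so
quasiconvexity gives $\varphi(\bar R+t\one)\ge\varphi(R+\theta t\one)$.
Subtracting $k$, dividing by $t$ and letting $t\downarrow0$, we obtain
$\ip{\bar P}{\one}\ge\theta\ip{P}{\one}>0$.
\end{proof}

This completes the proof. The next remarks compare the statements with those of
\cite{ELS}.

\begin{remark}\label{rem:form}
Two further hypotheses are imposed in \cite{ELS}: the non-overlap condition
$\bar x^i_j\bar y^i_j=0$, and a tender-size condition \cite[(3.9)]{ELS} that
implies $\bar y^i<b^i$. Drop the index $i$. Since
$\gamma\alpha\bar P_j-\mu_j\le\alpha\bar P_j$, under non-overlap the lines
\eqref{Ka} and \eqref{Kc} are together equivalent to
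\[
\begin{array}{ll}
\alpha\bar P_j\ge g_j\ge\gamma\alpha\bar P_j-\mu_j
 &\text{if }\bar x_j=\bar y_j=0,\\[2pt]
g_j=\gamma\alpha\bar P_j-\mu_j&\text{if }\bar x_j=0<\bar y_j,\\[2pt]
g_j=\alpha\bar P_j&\text{if }0<\bar x_j<R_j,\\[2pt]
g_j\ge\alpha\bar P_j&\text{if }\bar x_j=R_j.
\end{array}
\]
In place of \eqref{Kb}, \cite{ELS} has $\ip{\mu}{b}\le q$, with equality if
$\bar\eta>0$. This always implies \eqref{Kb}. It follows from \eqref{K} when
$\bar y<b$, because then $\bar\eta=1$ forces $\mu=0$ by \eqref{Kd}. We thus
recover the system \cite[(3.20)]{ELS} for an active market, and the system
\cite[(3.19)]{ELS} for a market with $\bar z=0$, up to the corrections below.
\end{remark}

\begin{remark}\label{rem:corr}
The statements in \cite{ELS} have to be amended as follows.
\begin{itemize}
\item[$(i)$] In \cite[(3.20)]{ELS}, $+\mu^i_j$ must be $-\mu^i_j$, as in the
intermediate formula \cite[(3.37)]{ELS}.

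\item[$(ii)$] In \cite[(3.19)]{ELS}, $\nabla u(0)$ must be
$\nabla u(\bar\Psi)$, since other markets may be active.

\item[$(iii)$] Pseudoconcavity must be required of the maximized objective
$F$. It is printed as a hypothesis on $f=-F$, but the intended one is stated
in \cite[Remark~3.5]{ELS}. Pseudoconcavity of $u$ alone does not suffice.

\item[$(iv)$] In the sufficient condition the point must be feasible. The
constraint $\bar y^i\le\bar\eta_ib^i$ does not follow from the system.

\item[$(v)$] The property $\bar P^i\ne0$ is used in \cite{ELS} as a
consequence of (A3). It is one if $\bar R^i>0$ or, as shown above, if
$\varphi_i$ is quasilinear. In the generality of Theorem~\ref{th:nec} it has
to be assumed.

\item[$(vi)$] The assertion that $\bar\eta_i=0$ implies
$\bar x^i=\bar y^i=0$ can fail for $\bar x^i$ when a token has price zero. It
is true if $\nabla\varphi_i(R^i)>0$, for then $\bar y^i=0$, and
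$\bar x^i\ne0$ would give
$\varphi_i(R^i-\bar x^i)\le\varphi_i(R^i-t\bar x^i)<\varphi_i(R^i)$ for small
$t>0$. The system \eqref{K} covers both situations.
\end{itemize}
\end{remark}

\begin{remark}
The geometric mean $\sqrt{r_1r_2}$ is not quasilinear: it equals $2$ at
$(1,4)$ and $(4,1)$, and $5/2$ at their midpoint. Geometric means are covered
by the second alternative in Theorem~\ref{th:char}. They are concave, and
$\varphi(\bar R)=\varphi(R)>0$ forces $\bar R>0$, so that $\bar P\ne0$.
\end{remark}

\section{No-trade Characterization for the Relaxed Problem}

In this section $\zb=0$, so $g^i=(A^i)^\top\nabla u(0)$ and $\bar P^i$ is the
initial price vector $P^i:=\nabla\varphi_i(R^i)$.

\begin{cor}\label{cor:nt}
Assume {\rm(A1)--(A3)}, and consider the statements:
\begin{itemize}
\item[$(a)$] $\zb=0$ is a solution of \eqref{P};
\item[$(b)$] for every $i$ there is $\alpha_i\ge0$ with $\alpha_iP^i\ge g^i$
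and $q_i\ge\ip{b^i}{(\gamma_i\alpha_iP^i-g^i)^+}$.
\end{itemize}
Then $(a)$ implies $(b)$. The converse holds if $F$ is pseudoconcave and every
$\varphi_i$ is quasiconcave. When $P^i>0$, it suffices to test
$\alpha_i=\max_jg^i_j/P^i_j$ in $(b)$.
\end{cor}

\begin{proof}
At $\zb=0$ the system \eqref{K}, with $\mu^i\ge0$, reads
$\alpha_iP^i\ge g^i$, $\mu^i\ge(\gamma_i\alpha_iP^i-g^i)^+$ and
$\ip{\mu^i}{b^i}\le q_i$. It is solvable exactly when $(b)$ holds. Now apply
Theorems \ref{th:nec} and \ref{th:suf}, noting that $P^i\ne0$ and $0<b^i$. The
lower bound on $q_i$ is nondecreasing in $\alpha_i$, which gives the last
assertion.
\end{proof}

\begin{remark}\label{rem:nt}
Condition $(b)$ is that of \cite[Theorem~4.1]{ELS} with $\mu^i$ eliminated. A
gas threshold of this kind is computed for one two-token pool in
\cite[Section~5]{ELS}. Statement $(a)$ implies that $0$ also solves
$(\mathcal P)$. However, contrary to the printed form of
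\cite[Theorem~4.1]{ELS}, condition $(b)$ may fail when $0$ is the unique
solution of $(\mathcal P)$; see Example~\ref{ex:nt}.
\end{remark}

\section{Interpretations and Examples}\label{sec:ex}

The examples below explain the form of our statements and are not used in the
proofs. Unless stated otherwise there is one market, $A$ is the $2\times2$
identity matrix, and
\[
\varphi(r)=r_1+r_2,\qquad R=(1,1),\qquad b=(4,4),\qquad\gamma=\tfrac12.
\]
The point $z^*:=\big((1,0),(0,2),\tfrac12\big)$ is feasible, with new reserves
$(0,2)$. All the points tested satisfy the non-overlap and tender-size
conditions of \cite{ELS}.

\begin{ex}
The items match those of Remark~\ref{rem:corr}.
\begin{itemize}
\item[$(i)$] Let $u(\Psi)=8\Psi_1+\Psi_2$ and $q=8$. Then $z^*$ satisfies
\eqref{K} with $\alpha=6$ and $\mu=(0,2)$, so it is optimal by
Theorem~\ref{th:suf}. The printed system forces $\mu=(0,2)$ and then
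$1=\alpha/2+2$, which is impossible for $\alpha\ge0$.

\item[$(ii)$] Take two copies of the market, $q=(0,1)$, and the concave
utility $u(\Psi)=\Psi_2-2e^{1-\Psi_1}$. At $(z^*,0)$ we have $g^1=g^2=(2,1)$,
and \eqref{K} holds with $\alpha_i=2$ and $\mu^i=0$, so this point is optimal.
With $\nabla u(0)=(2e,1)$ in place of $g^2$, the second market would need
$\alpha_2\ge2e$, and hence $q_2\ge4(e-1)>1$.

\item[$(iii)$] Let $u(\Psi)=\exp(4\Psi_1+\Psi_2)$ and $q=4$. Here $u$ is
pseudoconcave and $-F$ is concave. The point $0$ satisfies \eqref{K} with
$\alpha=4$ and $\mu=(0,1)$, but $F(z^*)=e^2-2>1=F(0)$.

\item[$(iv)$] Let $u(\Psi)=2\Psi_1+\Psi_2$ and $q=0$. The point
$\big((1,0),(0,2),\tfrac14\big)$ satisfies \cite[(3.20)]{ELS} with $\alpha=2$
and $\mu=0$, but violates $y\le\eta b$.

\item[$(v)$] In $(i)$, replace $\varphi$ by $1+s(r_1^2+s^2)$, where
$s=r_1+r_2-2$. The gradient $\big((r_1+s)^2+2s^2,\ r_1^2+3s^2\big)$ is
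positive for $r>0$ and vanishes at $(0,2)$. The feasible set is unchanged, so
$z^*$ is still optimal, but \eqref{Kc} would give $1=-\mu_2$.

\item[$(vi)$] Let $\varphi(r)=r_2$, $u(\Psi)=\Psi_1+\Psi_2$ and $q=1$. The
feasible point $\big((1,0),(0,0),0\big)$ satisfies \eqref{K} with $\alpha=1$
and $\mu=0$. It is therefore optimal, with $\bar\eta=0$ and $\bar x\ne0$.
\end{itemize}
\end{ex}

\begin{ex}\label{ex:nt}
Let $u(\Psi)=8\Psi_1+\Psi_2$ and $q=8$ again. Feasible trades satisfy
$y_1+y_2=2(x_1+x_2)$, so their utility is at most $6x_1-x_2\le6<q$. Hence $0$
is the unique solution of $(\mathcal P)$. Yet condition $(b)$ of
Corollary~\ref{cor:nt} requires $q\ge12$. The relaxed problem admits the
profitable trade $z^*$ because it charges only half of the gas fee for it.
\end{ex}

\section{Conclusions}

The KKT system of the relaxed routing problem says that, in each market, the
trade maximizes one linear form over the polytope $C_i$. That form depends on
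a single scalar which, under the hypotheses of Theorem~\ref{th:nec},
monotonicity provides as an infimum. This proves the corrected
characterization of Escudero, Lara and Sama without abstract multiplier
theory, and extends it to quasiconcave trade functions with nonzero updated
prices. Their bound on the gap between \eqref{P} and $(\mathcal P)$
\cite[Theorem~3.4]{ELS} does not depend on the KKT system, and we have not
revisited it.

\begin{thebibliography}{9}

\bibitem{AAECB} G.~Angeris, A.~Agrawal, A.~Evans, T.~Chitra and S.~Boyd,
\emph{Constant function market makers: multi-asset trades via convex
optimization}, arXiv:2107.12484 (2021).

\bibitem{ACEB} G.~Angeris, T.~Chitra, A.~Evans and S.~Boyd, \emph{Optimal
routing for constant function market makers}, arXiv:2204.05238 (2022).

\bibitem{AE} K.~J. Arrow and A.~C. Enthoven, \emph{Quasi-concave programming},
Econometrica 29 (1961), 779--800.

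\bibitem{DA} T.~Diamandis and G.~Angeris, \emph{The convex geometry of network
flows}, arXiv:2408.12761 (2024).

\bibitem{ELS24} C.~Escudero, F.~Lara and M.~Sama, \emph{Optimal trade
characterizations in multi-asset crypto-financial markets}, arXiv:2405.06854
(2024).

\bibitem{ELS} C.~Escudero, F.~Lara and M.~Sama, \emph{Optimal routing across
constant function market makers with gas fees}, arXiv:2603.02844, version of
March 2026.

\bibitem{Jahn} J.~Jahn, \emph{Introduction to the Theory of Nonlinear
Optimization}, 4th ed., Springer, 2020.

\bibitem{Man} O.~L. Mangasarian, \emph{Pseudo-convex functions}, SIAM J.
Control 3 (1965), 281--290.

\end{thebibliography}

\end{document}
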